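# Limits of Universum Compression for Multiclass SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiclass Universum SVM (MU-SVM) with $L$ classes is trained by turning $m$ universum samples into $mL$ labelled ones. We ask how far this number can be reduced if the universum loss of every linear classifier must be kept within a factor $1\pm\varepsilon$, for small $\varepsilon$ and insensitivity $\Delta=0$. In dimension $d$ the worst-case answer is $\Theta(dL/\varepsilon^2)$, provided $L$ and $1/\varepsilon$ are at most polynomial in $d$. The lower bound allows arbitrary synthetic inputs, labels, costs and margins. The random averaging universum is almost a worst case. For every balanced, linearly independent training set of size $n\ge L^4/\varepsilon^3$, it needs $\Omega\big(nL/(\varepsilon^2\sqrt{\log L})\big)$ samples, and $O(nL/\varepsilon^2)$ suffice.

## 1 Introduction

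Universum learning supplements a training set with samples that belong to none of the classes (Weston et al., 2006). Dhar, Cherkassky & Shah (2018, 2019) extended it to $L$ classes, and solved the resulting MU-SVM as a Crammer & Singer (2002) problem with $n+mL$ samples. The term $mL$ can be very large. Their random averaging (RA) universum averages one training sample from each class, and so has $(n/L)^L$ members. Their experiments use at most 1000 of these and find that the gains level off. This raises the question of how many samples are needed to stand in for a whole universum.

For $L=2$ and $\Delta=0$ the universum loss is an $\ell_1$ norm, and the question is classical. Following Bourgain et al. (1989) and Talagrand (1990), Reis & Rothvoss (2026) showed that $O(d/\varepsilon^2)$ reweighted samples suffice. This is optimal for reweighting (Andoni et al., 2014). Lower bounds for synthetic samples are due to Li, Wang & Woodruff (2021) and, in near-optimal form, Li (2026). For $L\ge3$ the loss is not even, so the sparsifiers for sums of norms of Jambulapati et al. (2023) do not apply directly. Asymmetry is known to make sparsification harder for directed cuts (Cheng et al., 2024). We know of no earlier lower bound for the multiclass universum loss or for random averaging.

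This paper makes the following contributions.

1. We define surrogates of a universum and relate them to near-optimal classifiers and to reductions to the multiclass SVM (Sections 3.1–3.2, Propositions 1 and 2).
2. We construct a universum that needs $\Omega(dL/\varepsilon^2)$ samples, even synthetic ones, when $\varepsilon$ is small and $L,1/\varepsilon\le\mathrm{poly}(d)$ (Section 3.3, Theorem 1). An adaptation of the Reis–Rothvoss method shows that this is tight (Section 3.2, Proposition 3).
3. For balanced, linearly independent training sets and small $\varepsilon$, we determine the size needed for RA. The answer is exact in order for fixed $L$, and within a factor $O(\sqrt{\log L})$ for all $L$ when $n\ge L^4/\varepsilon^3$ (Section 4, Theorem 2).

Section 5 concludes. All proofs are in Appendix A.

## 2 Multiclass Universum SVM

We use the linear parameterization $W=(w_1,\dots,w_L)$, with $w_l\in\mathbb R^d$ and $L\ge2$. A training sample $(x_i,y_i)$ has slack $\xi_i(W)=[1+\max_{l\ne y_i}(w_l-w_{y_i})^\top x_i]_+$. A universum $\mathcal U$ is a finite set of samples $x_j$ with weights $\omega_j>0$. Its loss is

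$$\Phi^\Delta_{\mathcal U}(W)=\sum_j\omega_j\,\ell_\Delta(W,x_j),\qquad \ell_\Delta(W,x)=\frac1L\sum_{k=1}^L\Big[\max_l w_l^\top x-w_k^\top x-\Delta\Big]_+ .$$

MU-SVM minimizes

$$J_{\mathcal U}(W)=\tfrac12\|W\|^2+C\sum_i\xi_i(W)+C^*L\,\Phi^\Delta_{\mathcal U}(W).$$

Unit weights give formulation (2) of Dhar et al. (2018). We write $\Phi_{\mathcal U}=\Phi^0_{\mathcal U}$. Note that $\ell_0$ is the largest score minus the mean score.

## 3 Universum Compression

### 3.1 Formulation

Throughout, $0<\varepsilon<1$.

**Definition 1.** A universum $\mathcal V$ is an *$\varepsilon$-surrogate* of $\mathcal U$ if $|\Phi_{\mathcal V}(W)-\Phi_{\mathcal U}(W)|\le\varepsilon\,\Phi_{\mathcal U}(W)$ for all $W$. The smallest size of an $\varepsilon$-surrogate is denoted $m_\varepsilon(\mathcal U)$.

The samples of $\mathcal V$ need not belong to $\mathcal U$. Asking for accuracy at every $W$ may seem excessive, but it is forced if $\mathcal V$ is to serve all training sets.

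**Proposition 1.** *Let $\Delta=0$ and $d\ge L-1$, and let $\hat W$ minimize $J_{\mathcal V}$. If $\mathcal V$ is an $\varepsilon$-surrogate, then $J_{\mathcal U}(\hat W)\le\frac{1+\varepsilon}{1-\varepsilon}\min J_{\mathcal U}$. Conversely, if $J_{\mathcal U}(\hat W)\le(1+\varepsilon)\min J_{\mathcal U}$ for all training sets and all $C,C^*>0$, then $\mathcal V$ is an $\varepsilon$-surrogate.*

### 3.2 Computational Implementation

The reduction of Dhar et al. (2018, Proposition 2) passes *artificial samples* to a multiclass solver. Each has an input $x_i$, a label $y_i$, a cost $C_i>0$ and margins $e_{il}$, and contributes the loss $C_i\max_l\big(e_{il}+(w_l-w_{y_i})^\top x_i\big)$. The quantity $m_\varepsilon$ governs every reduction of this form.

**Proposition 2.** *Let $\Delta,b\ge0$. If the total loss of a set of artificial samples is within $\varepsilon\Phi^\Delta_{\mathcal U}+b$ of $\Phi^\Delta_{\mathcal U}$ for all $W$, then the set has at least $m_\varepsilon(\mathcal U)$ distinct inputs. For $\Delta=b=0$, there is such a set with at most $m_\varepsilon(\mathcal U)+d(L-1)$ artificial samples.*

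Next, $m_\varepsilon$ is bounded independently of $m$.

**Proposition 3.** *If the samples of $\mathcal U$ span a space of dimension $d$, then some reweighted subset $\mathcal V$ of size $O(dL/\varepsilon^2)$ satisfies, for all $W$ and all $\Delta\ge0$,*

$$|\Phi^\Delta_{\mathcal V}(W)-\Phi^\Delta_{\mathcal U}(W)|\le\varepsilon\Big(\Phi^\Delta_{\mathcal U}(W)+2\Delta\sum_j\omega_j\Big).$$

*In particular $m_\varepsilon(\mathcal U)=O(dL/\varepsilon^2)$.*

The key idea, that a certain volume is convex in each weight, is due to Reis & Rothvoss (2026). We replace their central symmetry by the symmetry between classes. The weights are selected variationally; see Friedland (2026) for variational sparsification of quadratic forms.

### 3.3 Lower Bound

The hard example is the *grid* $\mathcal G(q,r)$. It consists of the points

$$X(a)=(\mathbf e_{a_1},\dots,\mathbf e_{a_r})\in(\mathbb R^q)^r,\qquad a\in[q]^r,$$

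weighted by the uniform distribution $\nu$ on $[q]^r$. We call the $r$ factors *blocks*.

Let $x_1,\dots,x_N$ be an $\varepsilon$-surrogate of the grid. By homogeneity we absorb its weights into its samples. Write $x_{jc}$ for block $c$ of $x_j$, and $x^{+},x^-$ for positive and negative parts. The first lemma shows that synthetic samples must be close to multiples of grid points. It is in the spirit of the rigidity of near-isometries of $\ell_1$ (Dor, 1975).

**Lemma 1.** *All blocks of $x_j$ have the same coordinate sum $s_j$, and $\big|\sum_j|s_j|-1\big|\le\varepsilon$. There are $a_j\in[q]^r$ such that, for every block $c$,*

$$\sum_j\|x_{jc}-s_j\mathbf e_{a_{jc}}\|_1\le8\varepsilon .$$

*If $L\ge3$, then also $\sum_j\|x_{jc}^-\|_1\le6\varepsilon/L$.*

Put $\mu=\sum_j|s_j|\delta_{a_j}$. Choose $p\ge0$ *tag blocks*, and split the symbols of each into $\kappa$ groups. The *tag* $k(a)\in[\kappa]^p$ lists the groups into which $a$ falls, so there are $K=\kappa^p$ tags. With enough classes, one classifier can run a separate test on every tag. This is the source of the factor $L$.

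**Lemma 2.** *Suppose $p=0$ or $4K\le L$. Let $B$ be a set of $u\ge1$ blocks that are not tag blocks. For any functions $\chi_{kc}:[q]\to\{\pm1\}$,*

$$\Big|\int\prod_{c\in B}\chi_{k(a),c}(a_c)\,d(\mu-\nu)(a)\Big|\le18(p+u)(u+1)^2\varepsilon .$$

**Lemma 3.** *Let $r=p+t+1$ with $t\ge1$, let $\kappa$ divide $q$, and suppose $p=0$ or $4K\le L$. There is $c_r>0$, depending only on $r$, such that for $\varepsilon\le c_r$,*

$$m_\varepsilon(\mathcal G(q,r))\ge c_r\,Kq\,\min(\varepsilon^{-2},q^t).$$

Choosing the parameters gives our first main result.

**Theorem 1.** *For every integer $p\ge1$ there is $c_p>0$ with the following property. If $\varepsilon\le c_p$ and $\max(L,\varepsilon^{-2})\le d^p$, then some universum $\mathcal U$ in $\mathbb R^d$ has*

$$m_\varepsilon(\mathcal U)\ge c_p\,\frac{dL}{\varepsilon^2}.$$

So in this range, at $\Delta=0$, the term $mL$ can be replaced by $\Theta(dL/\varepsilon^2)$ and in general by nothing smaller. By Proposition 2, the lower bound persists for $\Delta>0$ under any bounded additive error.

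The factor $L$ is a cost of the direct formulation. A one-vs-one scheme has a universum loss of the form $\sum_{k<l}\sum_j|w_{kl}^\top x_j|$. By the Reis–Rothvoss theorem, one set of $O(d/\varepsilon^2)$ samples preserves that loss for every $L$.

## 4 Results for Random Averaging

### 4.1 Setting

Consider $n=qL$ linearly independent training samples, $q$ in each class. Independence is the generic situation when $d\ge n$. Let $\mathcal U_{RA}$ consist of the $q^L$ averages of one sample from each class, with weights $q^{-L}$.

A linear map $T$ sends surrogates of $\mathcal U$ to surrogates of $T\mathcal U$, as one sees by replacing $w_l$ with $T^\top w_l$. By independence, $\mathcal U_{RA}$ and $\mathcal G(q,L)$ are linear images of each other. Hence $m_\varepsilon(\mathcal U_{RA})=m_\varepsilon(\mathcal G(q,L))$, whatever the data.

### 4.2 Results

**Theorem 2.** *The following hold for every balanced, linearly independent training set.*

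*(a) There is $c_L>0$, depending only on $L$, such that for $\varepsilon\le c_L$,*

$$m_\varepsilon(\mathcal U_{RA})\ge c_L\min(n/\varepsilon^2,\;q^L).$$

*(b) There is an absolute constant $c>0$ such that for $\varepsilon\le c$ and $q\ge(L/\varepsilon)^3$,*

$$m_\varepsilon(\mathcal U_{RA})\ge c\,\frac{nL}{\varepsilon^2\sqrt{\ln L}} .$$

Proposition 3 gives $m_\varepsilon(\mathcal U_{RA})\le\min\big(O(nL/\varepsilon^2),q^L\big)$. Thus (a) is tight for fixed $L$, and (b) is tight up to a factor $O(\sqrt{\log L})$.

Part (b) needs a further idea. Lemma 3 has good constants only for boundedly many blocks, and then gives at most $qL/\varepsilon^2=n/\varepsilon^2$. To use all $L$ blocks, we draw Gaussian weight vectors that are positively correlated along the samples of the surrogate. Separating the tags then requires score offsets of order $\sqrt{\log L}$. A low score costs only $1/L$ per unit in $\ell_0$, so about $L/\sqrt{\log L}$ classes can carry such offsets at constant total loss.

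## 5 Conclusions

For small $\varepsilon$, with $L$ and $1/\varepsilon$ polynomial in $d$, preserving the linear MU-SVM loss at $\Delta=0$ takes $\Theta(dL/\varepsilon^2)$ samples in the worst case. Synthesizing samples gains at most a constant factor there. On large, balanced, linearly independent training sets, random averaging is within $O(\sqrt{\log L})$ of this worst case, with $n$ in place of $d$. We have not closed that last gap. The results concern the training objective and make no claim about test error. Proposition 3 is an existence statement and does not supply an efficient algorithm.

## A Proofs

### A.1 Proof of Proposition 1

The first claim follows from $(1-\varepsilon)J_{\mathcal U}\le J_{\mathcal V}\le(1+\varepsilon)J_{\mathcal U}$.

For the converse, continuity and translation invariance let us assume that $w_1,\dots,w_L$ are affinely independent and sum to zero. Let $P_k=\{x:w_k^\top x\ge w_l^\top x\ \forall l\}$. Choose $x_0$ with $(w_1-w_l)^\top x_0=1$ for all $l\ne1$.

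Suppose $W'$ sums to zero and, for every $k$, gives class $k$ a maximal score on $P_k$. The face $P_k\cap P_l$ spans $(w_k-w_l)^\perp$, so $w_k'-w_l'=t_{kl}(w_k-w_l)$. Affine independence of triples makes all $t_{kl}$ equal. Since $x_0\in P_1$, we get $W'=tW$ with $t\ge0$.

Let $A=\Phi_{\mathcal U}(W)$ and $B=\Phi_{\mathcal V}(W)$. Assume $A\ne B$, and fix $\lambda>0$ and $\theta$ strictly between $A$ and $B$. Take as training set $h$ copies of $(x_0,1)$, together with $(h^2x,k)$ for every $k$ and every $x$ in a fixed finite generating set of the cone $P_k$. Set $C=\theta/(\lambda h)$ and $C^*L=1/\lambda$.

On the ray $\{tW:t\ge0\}$ the generators contribute $O(1/h)$ to $\lambda J$. A generator that violates its inequality by $v$ contributes at least $\theta hv$. The minimizers $\hat W$ sum to zero and stay bounded as $h\to\infty$. Hence each limit point is $tW$, where $t\ge0$ minimizes

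$$\tfrac\lambda2t^2\|W\|^2+\theta[1-t]_++tB .$$

If $B<\theta<A$, then $t=1$ for small $\lambda$, and comparison with $J_{\mathcal U}(0)$ gives $A\le(1+\varepsilon)\theta$. If $A<\theta<B$, then $t=0$, and comparison with $J_{\mathcal U}(W)$ gives $\theta\le(1+\varepsilon)(A+\lambda\|W\|^2/2)$. Letting $\lambda\to0$ and then $\theta\to B$ yields $|A-B|\le\varepsilon A$ in both cases. ∎

### A.2 Proof of Proposition 2

Replace $W$ by $tW$, divide by $t$, and let $t\to\infty$. This removes $\Delta$, $b$ and the margins. Now average over all permutations of the classes. The function $\Phi_{\mathcal U}$ is unchanged, and the loss of sample $i$ becomes $C_i\ell_0(W,x_i)$. So the inputs form an $\varepsilon$-surrogate.

Conversely, take a surrogate $(x_j,\omega_j)_{j\le N}$, and consider the polytope of $C_{jk}\ge0$ with

$$\sum_kC_{jk}=\omega_j\quad(j\le N),\qquad \sum_jC_{jk}x_j=\frac1L\sum_j\omega_jx_j\quad(k<L).$$

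It contains $C_{jk}=\omega_j/L$, and the equation for $k=L$ follows from the others. At every point of it, the samples $(x_j,k)$ with costs $C_{jk}$ and zero margins have total loss $\sum_j\omega_j\ell_0(W,x_j)$. A vertex has at most $N+d(L-1)$ nonzero entries. ∎

### A.3 Proof of Proposition 3

Restrict the $w_l$ to the span of the samples and to $\sum_lw_l=0$. The pairs $z=(W,t)$ with $t\in\mathbb R$ form a space of dimension $M=d(L-1)+1$. Define

$$f_j(z)=\omega_j\big(\ell_{|t|}(W,x_j)+|t|\big)=\frac{\omega_j}L\sum_k\max\Big(\max_l(w_l-w_k)^\top x_j,\ |t|\Big).$$

These $m$ functions are nonnegative, convex and positively homogeneous, and $f=\sum_jf_j$ is positive off the origin. They are invariant under class permutations and $t\mapsto-t$. This orthogonal group fixes only the origin.

It suffices to approximate $f$ within $1\pm\varepsilon$ by a nonnegative combination of $O(M/\varepsilon^2)$ of the $f_j$. Indeed, $W=0$ then shows that the total weight is preserved within $1\pm\varepsilon$, and the stated bound follows.

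**First**, for a continuous, positively homogeneous, invariant $h$, let $V(h)$ be the volume of $P(h)=\{y:\langle y,z\rangle\le h(z)\ \forall z\}$. If $V(h)>0$, the centroid of $P(h)$ is an invariant interior point. It is therefore $0$, and so $h>0$ off the origin.

In that case Aleksandrov's lemma (Schneider, 2014, Lemma 7.5.3) states that

$$\tfrac{d}{d\theta}V(h+\theta g)\big|_{\theta=0}=\int g\,dS_{P(h)}$$

for continuous $g$, where $S$ denotes surface area measure. For $g=f_j$ the integral is $M$ times the mixed volume of $P(h),\dots,P(h),P(f_j)$. Mixed volumes are monotone under inclusion, and $P(h+\theta f_j)$ grows with $\theta$. Hence $\theta\mapsto V(h+\theta f_j)$ is convex where it is positive.

**Second**, put $g_s=\sum_js_jf_j$ and $u_0=\sqrt{8M/m}$. On $[-1,1]^m\times[0,\infty)$ consider

$$\Psi(s,u)=\ln V(uf+g_s)+\ln V(uf-g_s)-\frac{2Mu}{u_0}+\frac Mm\|s\|_2^2 .$$

It is upper semicontinuous by Fatou's lemma. Where it is finite we have $|g_s|\le uf$, so both volumes are at most $(2u)^MV(f)$. Hence $\Psi$ attains its maximum at some $(s,u)$ with $u>0$. Comparison with $\Psi(0,u_0)$ gives $u/u_0\le\ln(2u/u_0)+3/2$, so $u\le4u_0$.

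At the maximizer, let $\alpha_j,\beta_j\ge0$ be the logarithmic derivatives of the two volumes in the direction $f_j$. Stationarity in $u$ gives $\sum_j(\alpha_j+\beta_j)=2M/u_0$. If $|s_j|<1$, change $s_j$ by $\pm\theta$ and add the two resulting inequalities. By convexity,

$$0\ge\ln(1-\alpha_j^2\theta^2)+\ln(1-\beta_j^2\theta^2)+2M\theta^2/m$$

for small $\theta$. Thus $\alpha_j+\beta_j\ge\sqrt{2M/m}$, which can hold for at most $m/2$ indices. After replacing $s$ by $-s$ if necessary, at least $m/4$ coordinates equal $-1$.

**Finally**, the multipliers $1+s_j$ remove a quarter of the terms, with relative error at most $12\sqrt{M/m}$. Repeat while $m>\Lambda M/\varepsilon^2$. The errors are dominated by a geometric series of sum at most $90\varepsilon/\sqrt\Lambda$. For $\Lambda=180^2$ the accumulated factor lies within $1\pm\varepsilon$. ∎

### A.4 Proof of Lemma 1

Let $2h\le L$. Give $2h$ classes the vectors $\pm v_1,\dots,\pm v_h$, and give the others $0$. Definition 1 becomes

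$$\Big|\sum_j\max_k|v_k^\top x_j|-\mathbb E_\nu\max_k|v_k^\top X|\Big|\le\varepsilon\,\mathbb E_\nu\max_k|v_k^\top X| .\tag{1}$$

We apply (1) with $h=1$ to four kinds of vector.

- The difference of two block indicators vanishes on the grid, so the block sums of each $x_j$ agree.
- A single block indicator gives $\big|\sum_j|s_j|-1\big|\le\varepsilon$.
- Summing over the coordinate vectors of block $c$ gives $\big|\sum_j\|x_{jc}\|_1-1\big|\le\varepsilon$.
- Averaging over a standard Gaussian vector in block $c$ gives $\sum_j\|x_{jc}\|_2\ge1-\varepsilon$.

Let $x\in\mathbb R^q$ have coordinate sum $s$, and let $a$ index an entry of largest modulus. Since $\|x\|_2\le(\|x\|_1+\|x\|_\infty)/2$,

$$\|x-s\mathbf e_a\|_1\le2(\|x\|_1-\|x\|_\infty)\le4(\|x\|_1-\|x\|_2).$$

Summing this over the $x_{jc}$ gives the bound $8\varepsilon$.

For the last claim, let $w_1$ be minus a coordinate vector of block $c$, and let the other classes be $0$. Summing over the coordinates of the block gives

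$$\frac1L\sum_j\|x_{jc}\|_1+\Big(1-\frac2L\Big)\sum_j\|x_{jc}^-\|_1\le\frac{1+\varepsilon}L .$$

Hence $\sum_j\|x^-_{jc}\|_1\le2\varepsilon/(L-2)\le6\varepsilon/L$. ∎

### A.5 Proof of Lemma 2

Let $h_k(a)$ count the tag blocks in which $k(a)$ agrees with $k$. Let $S_k(a)$ count the $c\in B$ with $\chi_{kc}(a_c)=-1$. Fix an integer $\theta\in[-1,u+1]$.

Each of the $2K$ functions $(u+1)h_k\pm(S_k-\theta)$ equals $v^\top X(a)$ for some $v$ supported on the $p+u$ chosen blocks, with $\|v\|_\infty\le u+1$. Here the constant $\theta$ is absorbed into one block of $B$. Since $|S_k-\theta|\le u+1$, the largest modulus among these functions is

$$(u+1)p+|S_{k(a)}(a)-\theta| .\tag{2}$$

Inequality (1) applies because $4K\le L$, or because one vector suffices when $p=0$. By Lemma 1, replacing each $x_j$ by $s_jX(a_j)$ changes the sum in (1) by at most $8(p+u)(u+1)\varepsilon$. So the integral of (2) against $\mu-\nu$ has modulus at most $9(p+u)(u+1)\varepsilon$.

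For integers $0\le S\le u$,

$$(-1)^S=\sum_{i=0}^u\frac{(-1)^i}2\big(|S-i+1|-2|S-i|+|S-i-1|\big).$$

The coefficients sum to zero, which cancels the constant in (2). Their moduli sum to $2(u+1)$, which gives the claim. ∎

### A.6 Proof of Lemma 3

We use the mixed-norm argument of Littlewood (1930). A *cell* $(k,b)$ consists of a tag $k$ and a symbol $b$ of the last block. Let $\mu_{kb},\nu_{kb}\in\mathbb R^{[q]^t}$ be the restrictions of $\mu,\nu$ to the cell, projected to the $t$ remaining blocks. Put $\eta=18\cdot3^t\,r(t+2)^2\varepsilon$, and assume $\eta\le1/8$.

Apply Lemma 2 with $u=t+1$, always choosing the signs of the last block to maximize the integral. Taking all other signs equal to $1$ gives

$$\sum_{k,b}\Big|\,\|\mu_{kb}\|_1-\frac1{Kq}\Big|\le\eta .\tag{3}$$

Next take the other signs independent and uniform. A polynomial $Z$ of degree $t$ in such signs satisfies $\mathbb EZ^4\le9^t(\mathbb EZ^2)^2$ (Bonami's lemma; O'Donnell, 2014, §9.1). By Hölder's inequality, $\mathbb E|Z|\ge3^{-t}(\mathbb EZ^2)^{1/2}$. Therefore

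$$\sum_{k,b}\|\mu_{kb}-\nu_{kb}\|_2\le\eta .\tag{4}$$

By (3), at most a quarter of the $Kq$ cells have $\mu$-mass below $1/(2Kq)$. At most half contain more than $2N/(Kq)$ of the $a_j$. Each remaining cell has $\|\mu_{kb}\|_2\ge\frac1{2Kq}\sqrt{Kq/(2N)}$, by Cauchy–Schwarz. Since $\sum_{k,b}\|\nu_{kb}\|_2=q^{-t/2}$, inequality (4) gives

$$\tfrac18\sqrt{Kq/(2N)}\le\eta+q^{-t/2}.$$

This rearranges to the claim. ∎

### A.7 Proof of Theorem 1

Let $r=2p+1$. If $c_p$ is small enough, then $d^p\ge\varepsilon^{-2}$ forces $d\ge r$. Let $q$ be the largest power of two with $qr\le d$. Then $q^p\ge(2r)^{-p}\max(L,\varepsilon^{-2})$.

If $L\ge4$, let $\kappa\le q$ be the largest power of two with $4\kappa^p\le L$. Either $\kappa=q$ or $4(2\kappa)^p>L$, so $K\ge(2r)^{-p}L/4$. Apply Lemma 3 with $t=p$. If $L\le3$, apply it with $t=p$ and no tag blocks. In both cases, pad the grid with zero coordinates to dimension $d$. This does not change $m_\varepsilon$, by the linear invariance noted in Section 4.1. ∎

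### A.8 Proof of Theorem 2

Part (a) is Lemma 3 with $p=0$ and $t=L-1$. It implies (b) for $L<30$, so let $L\ge30$.

Number the blocks $0,1,\dots,r$, where $r=L-1$. Set

$$Y=12\sqrt{\ln L},\qquad K=\lfloor L/Y\rfloor,\qquad\delta=\Lambda\varepsilon,\qquad D=r/\delta^2 .$$

Here $\Lambda\ge1$ is a large absolute constant, and $\varepsilon$ is small enough that $\delta\le1$. All constants in $O(\cdot)$ below are absolute and independent of $\Lambda$. Note that $L/(2Y)\le K\le L/4$.

Suppose an $\varepsilon$-surrogate of $\mathcal G(q,L)$ has $N\le DKq/100$ samples. We derive a contradiction. This proves (b), since $DKq\ge nL/(4Y\Lambda^2\varepsilon^2)$.

Use block $0$ as the tag block, with groups $T_1,\dots,T_K$ of size at most $2q/K$. For a sample $x$, with blocks $x_0,\dots,x_r$, define

$$y(x)=r^{-1/2}(x_1^+,\dots,x_r^+),\qquad o_k(x)=Y\sum_{b\notin T_k}x^+_{0b}.$$

Write $y_j$ and $o_{jk}$ for their values at the $j$th sample of the surrogate.

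**Step 1: negative entries.** We have $|\ell_0(W,x)-\ell_0(W,x^+)|\le2\max_l|w_l^\top x^-|$. Suppose $W$ is random, and $\mathbb E\max_l|w_{l,cb}|$ is at most $Y$ for coordinates of block $0$ and at most $Y/\sqrt r$ for the others. By Lemma 1, replacing all samples by their positive parts changes the expected surrogate loss by at most

$$12\varepsilon Y(1+\sqrt r)/L=O(\varepsilon).\tag{5}$$

**Step 2: most samples are good.** Give sample $j$ the mass $|s_j|$. Call block $c$ *clean* for $j$ if $\|x_{jc}-s_j\mathbf e_{a_{jc}}\|_1\le|s_j|/2$. Call a block $c\ge1$ *light* for $j$ if at most $D$ samples have both the tag $k(a_j)$ and the symbol $a_{jc}$ in block $c$. Call $j$ *good* if:

1. $s_j>0$ and block $0$ is clean;
2. at least $r/2$ of the blocks $1,\dots,r$ are both clean and light;
3. $\|y_j\|_2\le4|s_j|$;
4. $\min_ko_{jk}\le|s_j|$.

By Lemma 1, each block is unclean on mass at most $16\varepsilon$, and $s_j<0$ on mass at most $6\varepsilon/L$. So condition 1 fails on mass $O(\varepsilon)$.

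For a fixed block, at most $N/D$ pairs of a tag and a symbol hold more than $D$ samples. Their total $\nu$-mass is at most $2N/(DKq)\le1/50$. By Lemma 2 with $p=u=1$, their $\mu$-mass is at most $1/50+O(\varepsilon)$. By Markov's inequality, condition 2 fails on mass at most $1/25+O(\varepsilon)$.

Averaging (1) over a standard Gaussian vector in blocks $1,\dots,r$ gives $\sum_j\|y_j\|_2\le1+\varepsilon$. So condition 3 fails on mass at most $(1+\varepsilon)/4$.

For condition 4, take $w_k^\top x=\sum_bx_{0b}-Y\sum_{b\notin T_k}x_{0b}$ for $k\le K$, and $w_k=0$ otherwise. Put $\beta=(Y(K-1)-K)/L\in[-1,1]$. For $x\ge0$,

$$\ell_0(W,x)=(1+\beta)\|x_0\|_1-\min\big(\|x_0\|_1,\ \min_ko_k(x)\big).$$

On the grid this equals $1+\beta$. Lemma 1 gives $\sum_j\|x_{j0}^+\|_1\le1+9\varepsilon$. Definition 1 and (5) therefore give

$$\sum_j\min\big(\|x^+_{j0}\|_1,\ \min_ko_{jk}\big)=O(\varepsilon).$$

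Since $\|x_{j0}^+\|_1\ge s_j$, the samples with $s_j>0$ that fail condition 4 have mass $O(\varepsilon)$.

Hence, for small $\varepsilon$, the good samples have mass at least $1/2$. If $j$ is good and has tag $k$, then

$$o_{jl}\ge Ys_j/2\ \ (l\ne k),\qquad o_{jk}\le s_j,\qquad s_j/3\le\|y_j\|_2\le4s_j .\tag{6}$$

The first bound follows from condition 1, and the second from the first and condition 4. The third follows from conditions 2 and 3.

**Step 3: covariances.** The construction resembles the vector solutions for max-cut in sparse graphs of Carlson et al. (2021). For each tag $k$, form a simple graph on the $qr$ coordinates of blocks $1,\dots,r$. Join $(c,a_{jc})$ to $(c',a_{jc'})$ whenever $j$ has tag $k$ and the blocks $c\ne c'$ are both light for $j$. All degrees are at most $rD$.

Let $A_k$ be $\delta/r$ times the adjacency matrix. Its rows have Euclidean norm at most $1$ and sum at most $r/\delta$. Thus $\frac12(I+A_k)^2$ has diagonal entries at most $1$. Let $\Sigma_k$ be this matrix with its diagonal raised to $1$. Then $\Sigma_k$ is positive semidefinite, and $\Sigma_k\ge I+A_k$ entrywise.

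Put $\sigma_k(y)=(y^\top\Sigma_ky)^{1/2}$, so that $\sigma_k(y)\ge\|y\|_2$ for $y\ge0$. For a good $j$ with tag $k$, condition 2 gives

$$y_j^\top A_ky_j\ge\frac r2\Big(\frac r2-1\Big)\cdot\frac\delta r\cdot\frac{s_j^2}{4r}\ge\frac{\delta s_j^2}{32}.$$

Since $\|y_j\|_2\le4s_j$ and $\delta\le1$, it follows that

$$\sigma_k(y_j)\ge\|y_j\|_2+\delta s_j/300 .\tag{7}$$

The grid hardly notices these correlations. The off-diagonal entries of $\Sigma_k$ sum to at most $qr(1+r/\delta)^2\le qrL^2/\varepsilon^2$. On the grid, $\|y(X)\|_2=1$ and the blocks are independent. Therefore

$$\sum_k\mathbb E_\nu(\sigma_k-1)\le\sum_k\mathbb E_\nu(\sigma_k^2-1)\le\frac{KL^2}{q\varepsilon^2}\le\varepsilon .\tag{8}$$

**Step 4: two random classifiers.** Draw independent $g_k\sim N(0,\Sigma_k)$, and define $W$ by

$$w_k^\top x=r^{-1/2}g_k^\top(x_1,\dots,x_r)-Y\sum_{b\notin T_k}x_{0b}\quad(k\le K),\qquad w_k=0\quad(k>K).$$

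Define $W^0$ in the same way, with every $\Sigma_k$ replaced by $I$. Both satisfy the hypothesis of Step 1, because $\sqrt{2\ln 2K}\le Y$. For independent standard normals $\gamma_k$, let

$$F_x(\sigma)=\mathbb E\Big[\max_{k\le K}\big(\sigma_k\gamma_k-o_k(x)\big)\Big]_+ .$$

In each $\sigma_k$ this function is convex, even and 1-Lipschitz. In particular it is nondecreasing for $\sigma_k\ge0$. For $x\ge0$ and $y=y(x)$,

$$\mathbb E\,\ell_0(W,x)=F_x\big(\sigma_1(y),\dots,\sigma_K(y)\big)+\frac{Y(K-1)}L\|x_0\|_1 .$$

The same formula holds for $W^0$, with every $\sigma_k(y)$ replaced by $\|y\|_2$.

On the grid, the expected loss of $W^0$ is at most $\mathbb E[\gamma_1]_++K\,\mathbb E[\gamma_1-Y]_++1\le3$. By (8), that of $W$ exceeds it by at most $\varepsilon$. Apply Definition 1 to both classifiers, take expectations, and use (5). This gives

$$\sum_j\Big(F_{x_j}\big(\sigma_1(y_j),\dots,\sigma_K(y_j)\big)-F_{x_j}\big(\|y_j\|_2,\dots,\|y_j\|_2\big)\Big)=O(\varepsilon).\tag{9}$$

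Every term of (9) is nonnegative. For a good $j$ with tag $k$, we bound its term from below by raising only the $k$th argument. Let

$$H=\Big[\max_{l\ne k}\big(\|y_j\|_2\gamma_l-o_{jl}\big)\Big]_+ ,$$

with $H=0$ if $K=1$. By (6), $H=0$ unless some $\gamma_l$ exceeds $Y/8$. That event has probability at most $Ke^{-Y^2/128}\le1/2$.

Let $\varphi$ be the standard normal density. For $\sigma\ge\|y_j\|_2$, (6) gives $o_{jk}/\sigma\le3$, and so

$$\frac{d}{d\sigma}\,\mathbb E\max(H,\ \sigma\gamma_k-o_{jk})=\mathbb E\,\varphi\Big(\frac{H+o_{jk}}\sigma\Big)\ge\frac{\varphi(3)}2 .$$

By (7), the term of $j$ in (9) is at least $\varphi(3)\delta s_j/600$. Summing over the good samples gives $\varphi(3)\Lambda\varepsilon/1200=O(\varepsilon)$. This is false once $\Lambda$ is a large enough absolute constant. ∎
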